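# Fairness, Low-Diameter Decompositions, and the Factor Two: Optimal Hardness for Clustering with Bounded Separation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A random clustering is pairwise fair if it separates every two points with probability at most proportional to their distance. The same condition defines the separating decompositions used throughout metric algorithms. Both the decomposition algorithm of Krauthgamer and Roughgarden and the clustering framework of Brubach et al. lose a factor of 2 in these probabilities. We prove that this loss is unavoidable.

Suppose that an $n$-point metric has a random clustering of diameter 1 that separates each pair with probability at most its distance. We show that achieving $2-\varepsilon$ times these probabilities is NP-hard, even with clusters of diameter $c_\varepsilon\log n$. Both bounds are tight. More precisely, LP rounding turns a target probability $\psi$ into $2\psi/(1+\psi)$, and no point of this curve can be improved. The result covers the center, supplier, median and means objectives. The proof starts from the PCP theorem and parallel repetition, and does not use unique games.

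## 1 Introduction

Any clustering of a metric space has boundaries, and two nearly identical points may fall on opposite sides of one. Randomization lets us spread this risk. We can ask for a distribution over clusterings in which each pair has a small probability of being separated, while every point stays close to its center.

Two methods for finding such distributions are known. Random ball carving meets separation bounds proportional to distance, at a logarithmic price in the radius (Bartal 1996; Brubach et al. 2020). Linear programming gives an optimal or nearly optimal radius, but doubles the separation probabilities (Krauthgamer and Roughgarden 2011; Brubach et al. 2021). This paper shows that one of these two prices must be paid.

### 1.1 Formal Problem Definitions

The input is a set $\mathcal C$ of $n$ points with a metric $d$. Points may be co-located, and logarithms are in base 2. For a random assignment $\phi:\mathcal C\to\mathcal C$, write
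$$\operatorname{sep}(j,j')=\Pr[\phi(j)\ne\phi(j')].$$
We call $\phi$ **$C$-fair** if $\operatorname{sep}(j,j')\le C\,d(j,j')$ for all pairs. Its **mean cost** is $\frac1n\sum_j\mathbb E\,d(j,\phi(j))$. We consider two problems.

- **Clustering with probabilistic-bounded-separation (PBS) constraints** (Brubach et al. 2021). Each pair has a bound $\psi_{j,j'}\in[0,1]$, and we require $\operatorname{sep}(j,j')\le\psi_{j,j'}$. The center and supplier objectives are the largest assignment distance that can occur. The median objective is $\sum_j\mathbb E\,d(j,\phi(j))$, and the means objective is $(\sum_j\mathbb E\,d(j,\phi(j))^2)^{1/2}$. Our hard instances allow every point to be a center. This is a special case of cardinality, knapsack and matroid constraints on the centers.

- **Optimal separating decomposition** (Krauthgamer and Roughgarden 2011). A partition is *$R$-bounded* if each part lies in a ball of radius $R$ around a point of $\mathcal C$. Let $\alpha(\mathcal C,R)$ be the least $\alpha$ for which some random $R$-bounded partition separates each pair with probability at most $\alpha\,d(j,j')/R$. The *separation modulus* is $\mathrm{SEP}(\mathcal C)=\sup_{R>0}\alpha(\mathcal C,R)$.

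### 1.2 Motivation

**Individual fairness.** PBS constraints express for clustering the principle that similar people should be treated similarly (Dwork et al. 2012). Someone who regards these constraints as obligations might accept a much larger clustering cost in order to meet them exactly. We ask whether any constant increase in cost is enough.

**Metric decompositions.** Separating decompositions underlie tree embeddings and Lipschitz extension theorems (Bartal 1996; Lee and Naor 2005). Most work bounds their quality over a class of metrics. Krauthgamer and Roughgarden instead gave a 2-approximation of $\alpha(\mathcal C,R)$ for the metric at hand. We know of no earlier inapproximability result for this problem.

### 1.3 Our Contribution

Our main result, proved in Sections 2–4, is the following gap theorem.

**Theorem 1.** *For all $\varepsilon\in(0,1)$ and $C\ge1$ there is $c>0$ such that it is NP-hard to distinguish the following two cases for an $n$-point metric.*

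1. ***Yes:*** *Some 1-fair random assignment always has $d(j,\phi(j))\le1$ for all $j$. Its clusters have diameter at most 1, and each center is assigned to itself.*
2. ***No:*** *For every $C$-fair random assignment of mean cost at most $c\log n$, and every $p\in[0,1]$, there are points $j,j'$ with*
$$d(j,j')\le p+\varepsilon\qquad\text{and}\qquad \operatorname{sep}(j,j')\ge\frac{2p}{1+p}-\varepsilon .$$

The order $\log n$ cannot be increased, because every metric has a 1-fair assignment of radius $O(\log n)$ (Theorem 5 below).

Section 5 derives two consequences. Say that a PBS algorithm has *guarantee* $\Gamma$ if it returns an efficiently sampleable assignment with $\operatorname{sep}(j,j')\le\Gamma(\psi_{j,j'})$ for all pairs.

**Theorem 2.** *The following hold for each of the center, supplier, median and means objectives.*

1. *The constant-factor algorithm of Brubach et al. (2021) has guarantee $2\psi/(1+\psi)$.*
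2. *Let $\Gamma$ be nondecreasing with $\Gamma(\psi)=O(\psi)$, and suppose $\Gamma(p_0)<2p_0/(1+p_0)$ for some $p_0\in(0,1]$. There is $c'>0$ such that no polynomial-time algorithm has guarantee $\Gamma$ and approximation ratio $c'\log n$, unless $\mathrm{NP}=\mathrm{RP}$. This holds even when $\psi_{j,j'}=\min\{d(j,j'),1\}$.*

Part 1 is the known sharp analysis of Kleinberg–Tardos rounding. Part 2 is new, and it applies in particular to $\Gamma(\psi)=(2-\varepsilon)\psi$.

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate either $\alpha(\mathcal C,R)$ or $\mathrm{SEP}(\mathcal C)$ within a factor of $2-\varepsilon$. The same holds if boundedness is defined by diameter.*

Thus the algorithm of Krauthgamer and Roughgarden has the best possible ratio unless $\mathrm P=\mathrm{NP}$.

The main obstacle is that fairness must hold for *every* pair. A reduction from unique games leaves a small, unknown set of constraints violated in the Yes case. That is harmless for an average, but one such constraint can destroy fairness. We need a reduction that can write down all the separation probabilities of a solution that it cannot find.

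The proof has three steps. Section 2 builds a labeling instance with this property. Section 3 shows that, in the No case, its labelings do no better than correlated sampling. Section 4 uses a fingerprinting code to enforce the allowed labels through distances alone.

### 1.4 Further Related Work

The rounding behind both LP algorithms is due to Kleinberg and Tardos (2002). Manokaran et al. (2008) turned integrality gaps for metric labeling into hardness under the Unique Games Conjecture; see also Ene, Vondrák, and Wu (2013). Those results concern a weighted sum of separations. Section 3 follows their plan of forcing a labeling to be nearly constant on each family of encodings. The bound $2p/(1+p)$ is optimal for correlated sampling (Bavarian et al. 2020), and Lemma 8 is a version of that argument.

Recent preprints announce a proof of the Unique Games Conjecture, factor-2 hardness for Vertex Cover, and hardness of every constant factor for Min-UnCut (OpenAI 2026a,b,c). Their main statements do not give guarantees for individual pairs, and we use none of them. To our knowledge, however, the architecture of Section 2 originates in these direct reductions. It places a constraint on each pair of positions, sums random tables, and reads answers from a gradient. We claim no priority for that architecture.

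Randomizing a proof to make its local distributions known goes back to Feige and Kilian (1998). Lemma 10 is a sparse fingerprinting code in the style of Tardos (2008), with a Beta prior as in Steinke and Ullman (2017).

### 1.5 Two Standard Tools

A *projection game* has a multiset $E$ of constraints and two answer sets $\Sigma_1,\Sigma_2$. A constraint $e$ consists of a first question, a second question, and a map $\pi_e:\Sigma_1\to\Sigma_2$. Two provers receive the respective questions of a uniform $e\in E$. They win if their answers satisfy $\pi_e(b_1)=b_2$. The *value* of the game is their best winning probability, which randomness does not increase.

**Theorem 4** (from Petrank 1994 and Raz 1998). *For every $s>0$ there are answer sets of size at least 3 for which the following is NP-hard. Given a projection game whose maps $\pi_e$ send the uniform distribution to the uniform distribution, distinguish:*

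1. ***Yes:*** *Some random strategy satisfies every constraint, and its answer to each first question is uniform on $\Sigma_1$.*
2. ***No:*** *The value is less than $s$.*

*Proof.* Petrank shows that, for some $\delta_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a $\delta_0$ fraction of the edges monochromatic. Ask the first prover for one of the six proper colorings of a random edge. Ask the second for the color of a random endpoint. In the No case the value is at most $1-\delta_0/2$, and by Raz's theorem a constant number of parallel repetitions brings it below $s$. In the Yes case, use a proper coloring with an independent random permutation of the colors in each repetition. ∎

**Theorem 5** (Bartal 1996). *There is a constant $K_0$ with the following property. For every $R>0$, every $M$-point metric has a random partition into parts of diameter at most $R$ that separates each pair with probability at most $K_0\log M\cdot d(j,j')/R$.*

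## 2 A Labeling Instance with Known Separation Probabilities

Fix $\varepsilon$ and $C$, and set
$$r=\lceil400/\varepsilon^3\rceil,\qquad \eta=\varepsilon/10,\qquad \delta=\eta/r .$$
Lemma 7 will choose an integer $N$ and a soundness $s$, both depending only on $\varepsilon$ and $C$. Take a game from Theorem 4 with this $s$.

### 2.1 The Construction

There are $N$ *positions*. A *query* $q$ specifies a constraint $e_{i\ell}\in E$ for every pair of positions $i<\ell$. Position $i$ holds the first question of $e_{i\ell}$, and position $\ell$ holds the second. Each position therefore holds $N-1$ questions. Let
$$\Omega_i=\Sigma_2^{\,i-1}\times\Sigma_1^{\,N-i},\qquad \Omega=\Omega_1\times\dots\times\Omega_N$$
be the possible answers of position $i$ and of all positions together. These sets do not depend on $q$.

Define a distribution $\mu_q$ on $\Omega$ as follows. Independently for each $i<\ell$, answer the first question of $e_{i\ell}$ uniformly, and apply $\pi_{e_{i\ell}}$ to answer the second. Every $\omega$ in the support of $\mu_q$ satisfies all constraints of $q$. Under $\mu_q$, each $\omega_i$ is uniform on $\Omega_i$.

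We build a graph with node set $V$. A node is a triple $(q,A,f)$, where $q$ is a query, $A\subseteq[r]$ is nonempty, and $f:\Omega\to A$ is any function. We call $A$ the *list* of the node. There are two kinds of edges.

- **Same query.** Join $(q,A,f)$ and $(q,B,f')$ by an edge of length $\mu_q(f\ne f')+\frac\varepsilon2\mathbf 1[A\ne B]$.
- **Ignored position.** Suppose that $f$ does not depend on $\omega_\ell$, and that $q,q'$ give the same questions to every position other than $\ell$. Join $(q,A,f)$ and $(q',A,f)$ by an edge of length 0.

The number $W$ of pairs $(A,f)$ is a constant, so $|V|=W|E|^{\binom N2}$ is polynomial. A random function $F$ on $V$ is **$C$-Lipschitz** if $\Pr[F(u)\ne F(v)]\le C\operatorname{len}(uv)$ for every edge $uv$.

**Lemma 6.** *In the Yes case, some 1-Lipschitz random $F:V\to[r]$ always gives every node a label from its list.*

*Proof.* For each pair of positions, draw an independent strategy from Theorem 4. These strategies answer every query $q$ with some $\omega(q)$, whose law is $\mu_q$. Set $F(q,A,f)=f(\omega(q))$.

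An edge of the first kind is cut with probability $\mu_q(f\ne f')$. An edge of the second kind is never cut, since $\omega(q)_i$ depends on $q$ only through the questions of position $i$. ∎

### 2.2 Lipschitz Labelings Are Nearly Constant

Fix a list $A$. Let $g=(g_i(b,a))$ be independent standard Gaussians, indexed by $i\in[N]$, $b\in\Omega_i$ and $a\in A$. Define
$$S_g(\omega)_a=\frac1{\sqrt N}\sum_{i=1}^N g_i(\omega_i,a),\qquad f_g(\omega)=\arg\max_{a\in A}S_g(\omega)_a .$$
For each $\omega$, the vector $S_g(\omega)$ is a standard Gaussian in $\mathbb R^A$. The Gaussians appear only in the analysis.

**Lemma 7.** *There are $s>0$ and $N$, depending only on $\varepsilon,C$ and satisfying $N3^{1-N}\le1/r$, for which the following holds. If the game has value less than $s$, then every $C$-Lipschitz random $F:V\to\{0,1\}$ and every list $A$ satisfy*
$$\mathbb E_{F,q}\operatorname{Var}_g F(q,A,f_g)\le\delta ,$$
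*where $q$ is uniform and $F,q,g$ are independent.*

*Proof.* Write $h(g)=F(q,A,f_g)$, and suppose that $\mathbb E\operatorname{Var}h>\delta$. We construct a strategy whose winning probability is bounded below independently of the game.

**Gaussian facts.** For $\rho\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$, let $UH(g)=\mathbb E_{g'}H(\rho g+\sigma g')$, where $g'$ is an independent copy of $g$. For bounded $H$ we have $\nabla UH(g)=\frac\rho\sigma\mathbb E[g'H(\rho g+\sigma g')]$. Bessel's inequality gives
$$\|\nabla UH\|_2^2\le\sigma^{-2}\,U(H^2).\tag{1}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}UH\le\mathbb E\|\nabla UH\|_2^2$. If $H$ has bounded derivatives, then $\nabla UH=\rho\,U\nabla H$.

Two $t$-correlated standard Gaussian vectors in $\mathbb R^A$ have different maximizers with probability at most $r^2\arccos t$. Indeed, some pair of coordinates must change order, and each pair does so with probability $(\arccos t)/\pi$.

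**Step 1: Smoothing.** Choose $\rho$ so that $Cr^2\arccos(\rho^2)\le\delta$. If $g,\tilde g$ are $\rho^2$-correlated, then
$$\operatorname{Var}h-\operatorname{Var}Uh=\tfrac12\Pr[h(g)\ne h(\tilde g)].$$
By the Lipschitz property, the expectation of the right side is at most $\frac C2\mathbb E\,\mu_q(f_g\ne f_{\tilde g})\le\delta/2$. Hence $\mathbb E\operatorname{Var}Uh>\delta/2$.

Define $f_g^\ell$ like $f_g$, but omit the $\ell$-th summand. Put $h^\ell(g)=F(q,A,f_g^\ell)$. The same reasoning gives
$$\mathbb E(h-h^\ell)^2\le Cr^2\arccos\sqrt{1-1/N}<2Cr^2/\sqrt N .$$
Edges of length 0 are never cut. Therefore *$h^\ell$ depends on $q$ only through the questions of the positions other than $\ell$.*

We next replace $h$ by a differentiable function. For $\tau>0$ and $y\in\mathbb R^A$, let $P_a(y)$ be the probability that $a$ maximizes $y+\tau\xi$, where $\xi$ is a standard Gaussian. For $S:\Omega\to\mathbb R^A$, let $\Phi(S)$ be the expectation of $F(q,A,f)$ when the values $f(\omega)$ are drawn independently from $P(S(\omega))$. Put $H(g)=\Phi(S_g)$.

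As $\tau\to0$, the function $H$ converges boundedly to $h$ almost everywhere. We may thus fix $\tau$ such that
$$\mathbb E\operatorname{Var}UH\ge\delta/2,\qquad \mathbb E(H-h^\ell)^2\le2Cr^2/\sqrt N\quad\text{for all }\ell .\tag{2}$$
No later bound depends on $\tau$.

**Step 2: The gradient is carried by consistent answers.** Let $\Phi^{\omega\to a}$ be defined like $\Phi$, with $f(\omega)$ fixed to $a$. Since $\sum_{a'}P_{a'}=1$,
$$\frac{\partial\Phi}{\partial S(\omega)_a}=\sum_{a'\ne a}\partial_aP_{a'}(S(\omega))\,\big(\Phi^{\omega\to a'}-\Phi^{\omega\to a}\big).$$
Changing one value $f(\omega)$ is an edge of length $\mu_q(\omega)$. So each difference in this sum has expected absolute value at most $C\mu_q(\omega)$ over $F$.

For $a'\ne a$ we have $\partial_aP_{a'}\le0$, and hence $\sum_{a'\ne a}|\partial_aP_{a'}|=\partial_aP_a$. For a standard Gaussian $y$, integration by parts gives $\mathbb E\,\partial_aP_a(y)=\mathbb E[y_aP_a(y)]\le1$. Now define a random nonnegative measure $\nu$ on $\Omega$ by
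$$\nu(\omega)=\mathbb E_{g'}\sum_{a\in A}\Big|\frac{\partial\Phi}{\partial S(\omega)_a}\big(S_{\rho g+\sigma g'}\big)\Big| .$$
The preceding bounds show that, for every $q$,
$$\mathbb E_{F,g}\,\nu(\omega)\le Cr\,\mu_q(\omega).\tag{3}$$
In particular, $\nu$ is almost surely supported on answers that satisfy all constraints of $q$.

Let $G=\sqrt N\,\nabla UH(g)$, with blocks $G_i\in\mathbb R^{\Omega_i\times A}$. The chain rule gives
$$\sum_{a\in A}|G_i(b,a)|\le\nu\{\omega:\omega_i=b\}.\tag{4}$$

**Step 3: One consistent answer is visible in many blocks.** The quantity $\frac1N\sum_i\|G_i\|_2^2$ is at most $\sigma^{-2}$ by (1). Its expectation is at least $\delta/2$ by (2) and the Poincaré inequality. It is therefore at least $\delta/4$ with probability at least $\delta\sigma^2/4$. Set
$$K=\frac{8Cr}{\delta\sigma^2},\qquad\theta=\frac\delta{8K},\qquad\kappa=\frac{\theta^2}{K^2}.$$
By (3) and Markov's inequality, with probability at least $\delta\sigma^2/8$ we have both
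$$\frac1N\sum_i\|G_i\|_2^2\ge\frac\delta4\qquad\text{and}\qquad\nu(\Omega)\le K.\tag{5}$$

Assume (5). By (4), every block has $\|G_i\|_1\le K$. Since $\|G_i\|_2^2\le K\|G_i\|_\infty$, the average of $\|G_i\|_\infty$ is at least $2\theta$. Hence at least $\theta N/K$ positions have $\|G_i\|_\infty\ge\theta$. For each such position choose $b_i$ with $\max_a|G_i(b_i,a)|\ge\theta$.

By (4), each event $\{\omega_i=b_i\}$ has $\nu$-measure at least $\theta$. The total measure is at most $K$. So some $\omega^*$ in the support of $\nu$ belongs to at least $\kappa N$ of these events.

Take $N\ge2/\kappa$, and draw a uniform pair $i<\ell$ independently of everything else. With probability at least $\beta=\delta\sigma^2\kappa^2/16$, condition (5) holds and
$$\max_a|G_i(\omega_i^*,a)|\ge\theta,\qquad\max_a|G_\ell(\omega_\ell^*,a)|\ge\theta.\tag{6}$$

**Step 4: Hiding the other question.** Let $G^\ell=\sqrt N\,\nabla Uh^\ell(g)$. By (1) and (2), for every fixed $\ell$,
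$$\frac1N\sum_i\mathbb E\|G_i-G_i^\ell\|_2^2\le\zeta:=\frac{2Cr^2}{\sigma^2\sqrt N}.$$
For our random pair, it follows that $\mathbb E\big[\|G_i-G_i^\ell\|_2^2+\|G_\ell-G_\ell^i\|_2^2\big]\le4\zeta$. Choose $N$ large enough that also $16\zeta/\theta^2\le\beta/2$ and $N3^{1-N}\le1/r$. Then, with probability at least $\beta/2$, conditions (5) and (6) hold and both of these norms are at most $\theta/2$.

Define the candidate sets
$$\Lambda_1=\{b\in\Omega_i:\max_a|G_i^\ell(b,a)|\ge\theta/2\},\qquad \Lambda_2=\{b\in\Omega_\ell:\max_a|G_\ell^i(b,a)|\ge\theta/2\}.$$
On the event just described, $\omega_i^*\in\Lambda_1$ and $\omega_\ell^*\in\Lambda_2$. Moreover, $\|G_i^\ell\|_2$ and $\|G_\ell^i\|_2$ are at most $2K$. So each candidate set has at most $16/\kappa$ elements.

**Step 5: The strategy.** The provers share $F$, $g$, the pair $i<\ell$, and independent uniform constraints for all other pairs of positions. The verifier's constraint plays the role of $e_{i\ell}$, so the resulting query is uniform.

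The first prover knows the questions of every position except $\ell$, and can therefore determine $h^\ell$ and $\Lambda_1$. Likewise, the second prover can determine $\Lambda_2$. Each picks a uniform element of its candidate set, if there is one, and reports the coordinate that belongs to the pair $\{i,\ell\}$.

Since $\omega^*$ satisfies $e_{i\ell}$, they win with probability at least $s:=(\beta/2)(\kappa/16)^2$. Neither $s$ nor $N$ depends on the game or its answer sets. This contradicts the assumption on the value. ∎

## 3 From Constant Labelings to Correlated Sampling

By Lemma 7, a Lipschitz labeling essentially selects one label for each query and list. The next lemma limits how well any such selection can do.

**Lemma 8** (after Bavarian et al. 2020). *Let $A,B$ be independent uniform $m$-subsets of $[r]$. Every rule $\chi$ with $\chi(A)\in A$ satisfies*
$$\Pr[\chi(A)=\chi(B)]\le\mathbb E\,\frac{|A\cap B|}{|A\cup B|}.$$

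*Proof.* Let $w_a=\Pr[\chi(A)=a]$, and rename the labels so that $w_1\ge\dots\ge w_r$. Let $w_a^*=\Pr[\min A=a]$, which is also nonincreasing. For every $t$,
$$\sum_{a\le t}w_a\le\Pr[A\cap[t]\ne\emptyset]=\sum_{a\le t}w_a^* .$$
So $w^*$ majorizes $w$, and $\sum_aw_a^2\le\sum_a(w_a^*)^2=\Pr[\min A=\min B]$. By symmetry, the last probability equals $\mathbb E\,|A\cap B|/|A\cup B|$. ∎

**Lemma 9.** *In the No case, let $F:V\to[r]$ be a $C$-Lipschitz random function. Suppose that $\Pr_{F,q}[F(q,A,f)\notin A]\le\eta$ for every $(A,f)$. Then for every $p\in[0,1]$, some edge of length at most $p+\varepsilon$ is cut with probability at least $2p/(1+p)-\varepsilon$.*

*Proof.* We may assume $2p/(1+p)>\varepsilon$, since otherwise any edge of length 0 will do. Let $m=\max\{1,\lceil(1-p)r\rceil\}$, so that $1-p\le m/r\le1-p+1/r$.

We draw a random edge. Choose a uniform query $q$, independent uniform $m$-subsets $A,B$, and the function $f_g:\Omega\to A$. Let $\iota:A\to B$ be a bijection that fixes every element of $A\cap B$. The edge joins
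$$u=(q,A,f_g)\qquad\text{and}\qquad v=(q,B,\iota\circ f_g).$$
By symmetry of the Gaussians, $\iota\circ f_g$ has the law of the random function of Section 2.2 for the list $B$. The overlap $I=|A\cap B|/m$ is a scaled hypergeometric variable, with mean $m/r$ and variance at most $1/r$.

**The edge is usually short.** Its length is at most $Y+\varepsilon/2$, where $Y=\mu_q(f_g\notin B)$. Given $q,A,B$, the mean of $Y$ is $1-I$.

Two independent samples $\omega,\omega'$ from $\mu_q$ agree in some position with probability at most $N3^{1-N}\le1/r$. If they agree in no position, then $f_g(\omega)$ and $f_g(\omega')$ are independent. So the conditional variance of $Y$ is at most $1/r$. Overall, $\mathbb EY\le p$ and $\operatorname{Var}Y\le2/r$. Chebyshev's inequality gives
$$\Pr[\operatorname{len}(uv)>p+\varepsilon]\le\frac8{r\varepsilon^2}\le\frac\varepsilon{50}.\tag{7}$$

**The edge is often cut.** Given $F$ and $q$, draw fresh Gaussians $g_{A'}$ for every $m$-subset $A'$. Let $\chi(A')=F(q,A',f_{g_{A'}})$ if this label lies in $A'$, and let $\chi(A')=\min A'$ otherwise.

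Apply Lemma 7 to each indicator $\mathbf 1[F=a]$ and sum over $a\in[r]$. This shows that two independent Gaussian functions, with the same query and list, receive different labels with probability at most $r\delta=\eta$. Consequently, each of the events $F(u)\ne\chi(A)$ and $F(v)\ne\chi(B)$ has probability at most $2\eta$.

The rule $\chi$ is independent of $A,B$, and $I\mapsto I/(2-I)$ is 2-Lipschitz on $[0,1]$. Lemma 8 therefore gives
$$\Pr[\chi(A)=\chi(B)]\le\mathbb E\frac I{2-I}\le\frac{1-p}{1+p}+\frac4{\sqrt r}.$$
It follows that
$$\Pr[F(u)\ne F(v)]\ge\frac{2p}{1+p}-\frac4{\sqrt r}-4\eta\ge\frac{2p}{1+p}-\frac{3\varepsilon}5 .$$
By (7), edges longer than $p+\varepsilon$ contribute at most $\varepsilon/50$ to this probability. Some shorter edge has the claimed property. ∎

## 4 Replacing Lists by Distances

A clustering problem has no lists, and an approximate solution may use centers far from the intended ones. We deal with this by placing the $r$ labels at random words of a Hamming cube. A node will see only the words of the labels in its list. We then decode any center to the label with the nearest word.

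### 4.1 A Sparse Fingerprinting Code

Let $T=\lceil16r^3/\eta\rceil$ and $D\ge16T$. Write $|x-y|$ for Hamming distance in $\{0,1\}^D$. Call a tuple of words $x=(x_1,\dots,x_r)$ *tight* if its pairwise distances are at most $2T$.

**Lemma 10.** *There is a distribution $\mathcal T$ on tight tuples, computable in time $2^{O(rD)}$, with the following property. If $a\in[r]$ and the word $y$ is any function of $(x_{a'})_{a'\ne a}$, then*
$$\Pr_{x\sim\mathcal T}\Big[\,|y-x_a|\le|y-x_{a'}|\le D/4\ \text{ for all }a'\ne a\Big]\le\frac{8r^2}T .$$

*Proof.* Let $\lambda=T/D$. Independently for each coordinate, draw a bias from $\mathrm{Beta}(\lambda,\lambda)$, and draw the $r$ bits independently with that bias. This is a Pólya urn. If $t$ of the other $r-1$ bits have a given value, then the remaining bit has that value with probability $(t+\lambda)/(r-1+2\lambda)$. In particular, all probabilities are explicit rationals.

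Two words differ in each coordinate with probability $\lambda/(1+2\lambda)$. Their distance thus has mean and variance at most $T$. By Chebyshev's inequality, the tuple is tight with probability at least $1-r^2/T\ge1/2$. Let $\mathcal T$ be its law conditioned on tightness. It suffices to prove the bound $4r^2/T$ before conditioning.

Fix all words except $x_a$, which also fixes $y$. Let $L$ be the average of $|y-x_{a'}|$ over $a'\ne a$. The event in question requires $L\le D/4$ and $|y-x_a|\le L$. When $L\le D/4$, the conditional mean of $|y-x_a|$ is
$$\frac{(r-1)L+T}{r-1+2\lambda}=L+\frac{T-2\lambda L}{r-1+2\lambda}\ge L+\frac T{2r}.$$

The bits of $x_a$ are conditionally independent. The variance of each bit is at most its probability of differing from the corresponding bit of $x_{a'}$, for any fixed $a'\ne a$. So the conditional variance of $|y-x_a|$ has expectation at most $\mathbb E|x_a-x_{a'}|\le T$. Applying Chebyshev's inequality conditionally and then averaging gives $4r^2/T$. ∎

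### 4.2 The Metric

Put $D=\lceil K_1\log|V|\rceil$ and $\Delta=\varepsilon D/(64T)$. Choose the constant $K_1\ge1$ large enough that
$$\Delta\ge1+K_0\log\big(|V|(D+1)^{2Tr}\big).\tag{8}$$
This implies $\Delta>1$ and $D\ge16T$. The full strength of (8) is needed only in Section 5.

For each node $v$ with list $A$, and each restriction $x_A=(x_a)_{a\in A}$ of a tight tuple, create a point $(v,x_A)$. Connect the points as follows.

- **Lifted edges.** For each edge $uv$ of Section 2, with lists $A$ and $B$, and each tight $x$, join $(u,x_A)$ and $(v,x_B)$ by an edge of the same length.
- **Unit edges.** Join $(u,x_A)$ and $(v,x'_B)$ by an edge of length 1 whenever $x_a=x'_a$ for some $a\in A\cap B$.

Let $d$ be the shortest-path distance, truncated at $\Delta$. Finally, replace $(v,x_A)$ by $\lceil2^{rD}\Pr_{\mathcal T}[x_A]\rceil$ co-located copies. This defines $\mathcal C$. The construction takes polynomial time, and
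$$n\le2|V|\,2^{rD},\qquad\log n\le(r+2)D.\tag{9}$$

Give each point the word $\operatorname{pos}(v,x_A)=x_{\min A}$. A lifted edge with $A=B$ does not change this word. Every other edge has length at least $\varepsilon/2$ and changes it in at most $4T$ coordinates. Hence
$$d(j,j')<\Delta\quad\Longrightarrow\quad|\operatorname{pos}(j)-\operatorname{pos}(j')|\le\frac{8T}\varepsilon\Delta=\frac D8.\tag{10}$$

**Lemma 11.** *In the No case, let $\phi$ be $C$-fair, and suppose that*
$$\frac1n\sum_j\Pr[d(j,\phi(j))=\Delta]\le\frac\eta{4W}.$$
*Then for every $p\in[0,1]$, some pair has $d(j,j')\le p+\varepsilon$ and $\operatorname{sep}(j,j')\ge2p/(1+p)-\varepsilon$.*

*Proof.* Co-located points always receive the same center, so $\phi(v,x_A)$ is well defined. Draw $x\sim\mathcal T$ independently of $\phi$. For a node $v$ with list $A$, put
$$y_v=\operatorname{pos}(\phi(v,x_A)),\qquad F(v)=\arg\min_{a\in[r]}|y_v-x_a|,$$
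with ties broken toward the smaller label. Equal centers give equal labels. So for every edge $uv$ with lists $A,B$,
$$\Pr[F(u)\ne F(v)]\le\mathbb E_x\operatorname{sep}\big((u,x_A),(v,x_B)\big)\le C\operatorname{len}(uv).\tag{11}$$

We now bound the probability of leaving a list. Fix $(A,f)$, and let $v=(q,A,f)$ for a uniform $q$. There are $|V|/W$ queries. By the choice of multiplicities and (9), the point $(v,x_A)$ is assigned at distance $\Delta$ with probability at most
$$\frac W{|V|}\cdot2^{-rD}\cdot\frac{n\eta}{4W}\le\frac\eta2 .$$
Otherwise, (10) and tightness give $|y_v-x_{a'}|\le D/8+2T\le D/4$ for every $a'$.

For fixed $\phi$ and $v$, the word $y_v$ is a function of $x_A$. Lemma 10 therefore applies to each $a\notin A$. It shows that the probability of an assignment at distance less than $\Delta$ with $F(v)\notin A$ is at most $8r^3/T\le\eta/2$.

Thus $F$ satisfies the hypotheses of Lemma 9. For the edge provided by that lemma, the first inequality in (11) gives a tuple $x$ whose lifted endpoints form the required pair. ∎

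### 4.3 Proof of Theorem 1

**Yes case.** Draw $F$ from Lemma 6. Give the point $(v,x_A)$ the *tag* $(a,x_a)$, where $a=F(v)\in A$. Points with the same tag form a cluster, and we assign them all to one member of it. Each cluster has diameter at most 1 because of the unit edges.

A lifted edge is cut exactly when its original edge is cut by $F$. So every edge, lifted or unit, is cut with probability at most its length. A union bound along shortest paths shows that the assignment is 1-fair. Truncation at $\Delta>1$ does not affect this conclusion.

**No case.** Let $c=\eta\varepsilon/(256\,WT(r+2))$. By (9), we have $c\log n\le\eta\Delta/(4W)$. By Markov's inequality, every $C$-fair assignment of mean cost at most $c\log n$ satisfies the hypothesis of Lemma 11. ∎

## 5 Optimal Bounds for Fair Clustering and Decompositions

### 5.1 Proof of Theorem 2

For part 1, the LP of Brubach et al. gives $j$ and $j'$ distributions over centers at total variation distance $z\le\psi_{j,j'}$. Kleinberg–Tardos rounding repeatedly draws a uniform center and a uniform threshold in $[0,1]$. It assigns to that center every unassigned point whose LP value exceeds the threshold. The first draw that captures either point captures both with probability $(1-z)/(1+z)$. Hence $\operatorname{sep}(j,j')\le2z/(1+z)$, which is increasing in $z$.

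For part 2, choose $C\ge2$ with $\Gamma(\psi)\le(C-1)\psi$. Choose $p<p_0$ and $\varepsilon>0$ such that
$$p+\varepsilon\le p_0\qquad\text{and}\qquad\Gamma(p_0)+2\varepsilon<\frac{2p}{1+p}.$$
Take the instances of Theorem 1 with $\psi=\min\{d,1\}$, and let $c'=c/4$.

Run the supposed algorithm within its time bound, and draw polynomially many assignments from its output. Accept if their empirical distribution passes three checks:

- It is $C$-fair.
- Its mean cost is at most $c\log n$.
- It separates each pair at distance at most $p_0$ with probability at most $\Gamma(p_0)+\varepsilon$.

By Theorem 1, no distribution passes these checks on a No instance.

On a Yes instance, the optimum is at most 1 for center and supplier, at most $n$ for median, and at most $\sqrt n$ for means. In every case the algorithm's mean cost is at most $c'\log n$, using Cauchy–Schwarz for means. By Markov's inequality, the second check succeeds with probability at least $3/4$.

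Pairs at distance 0 are never separated, since $\Gamma(0)=0$. All positive distances are at least the constant $d_0=\min\{\varepsilon/2,|\Sigma_1|^{-N^2}\}$. By Hoeffding's inequality, with high probability every empirical separation probability is within $d_0$ of its true value. The first and third checks then succeed. This gives $\mathrm{NP}=\mathrm{RP}$. ∎

### 5.2 Proof of Theorem 3

Fix a factor $\gamma\in(1,2)$. Take $C=2$, and choose $p,\varepsilon>0$ small enough that
$$\frac{2p}{1+p}-\varepsilon>\gamma(p+\varepsilon).$$
Use the metric of Section 4.2, with co-located points identified.

**No case.** Take any random $R$-bounded partition with $R<\Delta$, and assign each part to the center of a ball containing it. This does not increase any separation probability, and it assigns no point at distance $\Delta$. The assignment extends to the co-located copies. By Lemma 11, it cannot be $\gamma$-fair. Hence $\alpha(\mathcal C,R)\ge\gamma R$ for all $R<\Delta$. In particular,
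$$\alpha(\mathcal C,1)\ge\gamma\qquad\text{and}\qquad\mathrm{SEP}(\mathcal C)\ge\gamma\Delta .$$

**Yes case.** We consider three ranges of $R$.

- If $R\ge\Delta$, a single part suffices, and $\alpha(\mathcal C,R)=0$.
- If $1\le R<\Delta$, the partition by tags gives $\alpha(\mathcal C,R)\le R$.
- If $R<1$, refine each tag class using Theorem 5. A tag fixes one word of a tight tuple, so its class has at most $M=|V|(D+1)^{2Tr}$ distinct points. By (8), $\alpha(\mathcal C,R)\le R+K_0\log M\le\Delta$.

Thus $\alpha(\mathcal C,1)\le1$ and $\mathrm{SEP}(\mathcal C)\le\Delta$, and both quantities have a gap of $\gamma$.

All partitions in the Yes case have diameter at most $R$. The No case covers all partitions of radius at most $R$, which include those of diameter at most $R$. The result therefore holds under either definition of boundedness. ∎
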